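# A Short Proof of the Regret Bound for Smooth Bandits with Batch Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the maximization of an unknown $k$-smooth function of $d$ variables over $T$ periods, when the only feedback is a biased estimate of the difference between two function values. Chang, Chen, Wang and Zeng (2025) obtained regret $\tilde O(T^{(k+d)/(2k+d)})$ for this problem by nesting a batched LinUCB routine inside a doubling scheme inside a tournament. We reach their bound with a single elimination loop. The proof takes about a page and uses Taylor's formula, a maximal determinant and a union bound. It keeps the original assumptions and parameter dependence, gives an explicit constant, and removes a factor of $\ln^4T$.

## 1. Introduction

We study continuum-armed bandits in which rewards cannot be observed. A decision-maker holds two actions $x,x'$ for $n$ periods and then learns $f(x')-f(x)$ up to an error of order $n^{-1/2}$. The error need not have mean zero, so averaging the answers to many short queries may not reduce it. Feedback of this kind arises in joint pricing and inventory control with censored demand (Chen, Wang and Zhou 2024).

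The main theorem of Chang et al. (2025, Theorem 1) treats objectives whose derivatives of order at most $k$ are bounded by $M$. It provides a policy whose regret, with probability $1-\tilde O(T^{-2})$, is at most

$$
\overline C\,\Big(M^2\nu^2+\nu^3+M\nu^2\sqrt{\gamma_1+\gamma_2\ln T}\Big)\,T^{\frac{k+d}{2k+d}}\ln^4T. \tag{1}
$$

Here $\nu=\binom{k+d-1}{d}$, the numbers $\gamma_1,\gamma_2$ measure the accuracy of the oracle, and $\overline C$ is polynomial in $k$ and $d$. Their argument uses the normalization $M\ge1$ (see the proof of their Lemma 2). We prove this guarantee with a simpler policy and a much shorter analysis.

### 1.1. Our contributions

Theorem 1 below gives (1) with $\overline C=60d$, with probability $1-T^{-2}$, and without the factor $\ln^4T$. Three choices keep the proof short.

- **Estimates come from interpolation.** Each estimate combines at most $\nu$ oracle answers with weights in $[-1,1]$. The triangle inequality bounds its error, whether or not the answers are biased.
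- **Both actions in every query are survivors of the earlier eliminations.** Any survivor can serve as the common reference for an epoch. One invariant then controls both halves of the regret, and estimates from different cubes can be compared directly.
- **The grid is tied to the query length.** Queries of length $n$ use cubes of side about $n^{-1/(2k)}$. The Taylor error and the oracle error are then both of order $n^{-1/2}$, leaving one error term to track.

Table 1 shows what these choices replace.

**Table 1.** The two proofs of (1).

| Task | Chang et al. (2025) | This paper |
|---|---|---|
| Estimation in a cube | Ridge regression and confidence ellipsoids | Interpolation at at most $\nu$ points |
| Query lengths | Determinant-doubling rule | $n=1,2,4,\dots$ |
| Reference action | Separate doubling scheme | Any survivor |
| Comparison of cubes | Tournament, then an elimination pass | No separate step |
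| Summing the regret | Elliptical potential and three nested sums | $\sum_{t\le T}t^{-k/(2k+d)}$ |

### 1.2. Related works

We know of no proof of (1) for this oracle and general $k$ other than the original. The ingredients of ours are known, and the contribution is to show that they suffice for the whole theorem.

*Elimination and spanners.* Successive elimination is classical (Even-Dar et al. 2006), and Lattimore et al. (2020) analyze its phased form for misspecified linear bandits. Our Lemma 2 is the barycentric spanner construction of Awerbuch and Kleinberg (2004), known in approximation theory as the choice of Fekete points. Plevrakis and Hazan (2020) and Liu et al. (2024) recompute a spanner of the surviving set in each phase. The latter also derive cumulative regret from a bound on every period, as we do.

*Smooth bandits.* With unbiased observations of $f$, Liu et al. (2021) attain the same exponent by running a misspecified linear UCB algorithm in each cube. The exponent is optimal (Wang et al. 2019). The construction closest to ours appears in the preprint *Bounded Cumulative Regret of GP-UCB at Critical Matérn Smoothness* (arXiv:2612.50813). It interpolates values of $f$ at Fekete points of the surviving part of each dyadic box, eliminates, and refines the boxes. Our loop has the same form, with biased comparisons in place of function values.

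*Dueling bandits.* Sharma et al. (2026) combine elimination on shrinking cubes with one reference action per round. They treat Lipschitz objectives and binary duels, and take the reference from the empirically best cube. Their model covers neither higher smoothness nor biased answers.

## 2. Problem formulation and assumptions

The model is that of Chang et al. (2025). Throughout, $T\ge3$ and $k,d\ge1$ are integers, and $\mathcal X\subseteq[0,1]^d$ is convex and compact.

### 2.1. The pairwise comparison oracle

**Definition 1.** A call $\mathcal O(n,x,x')$, with $n\ge1$ and $x,x'\in\mathcal X$, takes $n$ periods and returns a number $y$. The oracle is *$(\gamma_1,\gamma_2)$-consistent*, where $\gamma_1,\gamma_2\geq0$, if every call satisfies, given the preceding history,

$$
\Pr\left[\,\big|y-(f(x')-f(x))\big|>\sqrt{\frac{\gamma_1+\gamma_2\ln(1/\delta)}{n}}\,\right]\le\delta\qquad\text{for all }\delta\in(0,1).
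$$

### 2.2. Function class and constraints

**Definition 2.** For $M>0$, the class $\Sigma_d(k,M)$ consists of the $k$ times continuously differentiable functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,k$ are at most $M$ in absolute value.

Write $f^*=f(x^*)=\max_{\mathcal X}f$.

**Assumption 1.** A known convex compact set $\mathcal Z\subseteq\mathcal X$ contains $x^*$, and the knapsack penalty $\psi:\mathcal X\to[0,\infty)$ vanishes on $\mathcal Z$.

Chang et al. also assume that $x^*$ is interior and that $\psi$ is convex and Lipschitz. We do not need these conditions.

### 2.3. Admissible policies and regret

An admissible policy chooses each call from the outcomes of the earlier ones, and the lengths of its calls add up to $T$. If $(x_t,x_t')$ is the pair held in period $t$, the regret is

$$
R_T=\sum_{t=1}^T r_t+T\,\psi\Big(\frac1{2T}\sum_{t=1}^T(x_t+x_t')\Big),\qquad r_t=2f^*-f(x_t)-f(x_t').
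$$

## 3. Algorithm for smooth functions

The algorithm keeps a set of surviving actions. In each epoch it estimates $f$ on this set, up to an additive constant, and discards the actions that are clearly worse than the best. The next two subsections supply the estimate. All proofs are in the supplementary material.

### 3.1. Local polynomial approximation

For $n\ge1$, let $\mathcal Q_n$ be the division of $[0,1]^d$ into $J_n^d$ closed cubes of side $1/J_n$, where $J_n=\lfloor n^{1/(2k)}\rfloor$.

**Lemma 1.** *Let $f\in\Sigma_d(k,M)$ and $Q\in\mathcal Q_n$. There is a polynomial $p$ of degree less than $k$ such that $|f-p|\le d\nu M/\sqrt n$ on $Q\cap\mathcal X$.*

On this grid, replacing $f$ by a polynomial costs the same order of error as a call of length $n$.

### 3.2. Interpolation with bounded weights

**Lemma 2.** *For every nonempty finite set $S\subset\mathbb R^d$ there are nodes $u_1,\dots,u_s\in S$, with $1\le s\le\nu$, and weights $\ell_1,\dots,\ell_s:S\to[-1,1]$ such that*

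$$
p(x)=\sum_{i=1}^s\ell_i(x)\,p(u_i)
$$

*for all $x\in S$ and all polynomials $p$ of degree less than $k$.*

The lemma places no condition on the shape of $S$. The nodes can therefore be taken among the survivors, however irregular that set becomes.

### 3.3. Main algorithm: elimination by interpolation

Set

$$
\gamma=\gamma_1+3\gamma_2\ln T,\qquad K=\nu\sqrt\gamma+2d\nu^2M.
$$

Epochs are indexed by the length $n$ of their calls.

> **Algorithm 1.** Let $A_1\subseteq\mathcal Z$ be a finite set such that every point of $\mathcal Z$ is within $\ell_1$-distance $1/T$ of $A_1$. For $n=1,2,4,8,\dots$:
>
> 1. Pick any reference $z\in A_n$.
> 2. Partition $A_n$ into groups by assigning each point to one cube of $\mathcal Q_n$ that contains it.
> 3. For each nonempty group $S$, take the nodes and weights of Lemma 2. Call $y_i=\mathcal O(n,z,u_i)$ for each node, and set $\hat g(x)=\sum_i\ell_i(x)y_i$ for $x\in S$.
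> 4. Set $A_{2n}=\{x\in A_n:\ \hat g(x)\ge\max_{A_n}\hat g-2K/\sqrt n\}$.
>
> Stop after exactly $T$ periods, shortening the last call if necessary.

A maximizer of $\hat g$ always survives, so every $A_n$ is nonempty and the policy is admissible. Let $x^\circ$ be a maximizer of $f$ over $A_1$. The next lemma is the only invariant we need.

**Lemma 3.** *Let $f\in\Sigma_d(k,M)$ and let the oracle be $(\gamma_1,\gamma_2)$-consistent. With probability at least $1-T^{-2}$, every epoch $n$ that the algorithm starts satisfies*

$$
x^\circ\in A_n\qquad\text{and}\qquad f(x^\circ)-f(x)\le4K\sqrt{2/n}\quad\text{for all }x\in A_n.
$$

Counting the periods in each epoch turns this into the main result.

**Theorem 1.** *Let $f\in\Sigma_d(k,M)$, let the oracle be $(\gamma_1,\gamma_2)$-consistent, and let Assumption 1 hold. With probability at least $1-T^{-2}$, Algorithm 1 satisfies $r_t\le17K\sqrt\nu\;t^{-k/(2k+d)}$ for every $t\le T$, and*

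$$
R_T\le34\,\big(\nu^{3/2}\sqrt\gamma+2d\nu^{5/2}M\big)\,T^{\frac{k+d}{2k+d}}. \tag{2}
$$

*In particular, when $M\ge1$,*

$$
R_T\le60d\,\Big(M^2\nu^2+\nu^3+M\nu^2\sqrt{\gamma_1+\gamma_2\ln T}\Big)\,T^{\frac{k+d}{2k+d}}. \tag{3}
$$

Since $\ln T\ge1$, inequality (3) implies (1). Since $R_T\le4MT$ always, the same bounds hold for the expected regret after adding $4M/T$.

**Remark 1 (the policy).** Chang et al. state (1) for their Algorithm 3, whereas we prove it for Algorithm 1 above. Some change of policy is necessary if the constants are to depend on $k$ and $d$ alone. As printed, their algorithm can violate (1) when $M$ grows with $T$ (Section EC.2).

**Remark 2 (small $M$).** Inequality (2) holds for every $M>0$. For $M<1$ it still implies (1), with $\overline C=100d$, once $T$ is large enough that $\gamma_1+\gamma_2\ln T\le\ln^8T$. No policy satisfies (1) uniformly over all $M<1$, $\gamma_1$ and $T$ (Section EC.2).

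## 4. Conclusion and future directions

For smooth objectives, one elimination loop attains the optimal regret exponent under biased batch comparisons. Its analysis is deterministic once all oracle answers are accurate. Two matters lie outside this paper.

*Computation.* The size of $A_1$ does not affect the regret, because the union bound runs over calls. It does affect the running time, which we have not tried to optimize.

*Strong concavity.* Chang et al. give a separate gradient method for strongly concave objectives (their Theorem 2), which we do not reprove. It would be interesting to know whether an elimination rule can achieve $\sqrt T$ regret there with polynomial dependence on $d$.

---

# Supplementary material

## EC.1. Proofs of results in Section 3

### EC.1.1. Proof of Lemma 1

Let $q$ be the center of $Q$, and let $c$ be its Euclidean projection onto $\mathcal X$. By convexity, $\|x-c\|_2\le\|x-q\|_2$ for all $x\in\mathcal X$. Since $2J_n\ge n^{1/(2k)}$, every $x\in Q\cap\mathcal X$ satisfies

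$$
\|x-c\|_1\le\sqrt d\,\|x-q\|_2\le\frac d{2J_n}\le d\,n^{-1/(2k)}.
$$

Let $p$ be the Taylor polynomial of $f$ at $c$ of order $k-1$. The segment from $c$ to $x$ lies in $\mathcal X$, so Taylor's formula gives

$$
|f(x)-p(x)|\le\frac{M\|x-c\|_1^k}{k!}\le\frac{d^k}{k!}\cdot\frac M{\sqrt n}.
$$

Finally, $\nu=\prod_{i=1}^{k-1}\frac{d+i}{i}\ge\frac{d^{k-1}}{(k-1)!}$, so $d^k/k!\le d\nu$. $\square$

### EC.1.2. Proof of Lemma 2

Let $\phi(x)\in\mathbb R^\nu$ list the monomials of degree less than $k$, including the constant $1$. The span of $\phi(S)$ has some dimension $s$ with $1\le s\le\nu$. Identify it with $\mathbb R^s$, and choose $u_1,\dots,u_s\in S$ to maximize $|\det(\phi(u_1),\dots,\phi(u_s))|$.

The maximum is positive, so each $x\in S$ has a unique expansion $\phi(x)=\sum_i\ell_i(x)\phi(u_i)$. Replacing $u_i$ by $x$ multiplies the determinant by $\ell_i(x)$, so maximality gives $|\ell_i(x)|\le1$. Every polynomial of degree less than $k$ is a linear function of $\phi$, which proves the identity. $\square$

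### EC.1.3. Proof of Lemma 3

There are at most $T$ calls. Apply Definition 1 to each with $\delta=T^{-3}$. By the union bound, with probability at least $1-T^{-2}$, every call has error at most $\sqrt{\gamma/n}$, where $n$ is its length. We work on this event and use induction over the epochs.

The claim holds for $n=1$, because $|f|\le M$ and $2M\le K$. Suppose that it holds for $n$ and that epoch $2n$ starts, so that epoch $n$ was completed. Put $g=f-f(z)$ and $b=d\nu M/\sqrt n$.

Fix a group $S$ of epoch $n$. Subtracting $f(z)$ from the polynomial of Lemma 1 gives a polynomial $p$ of degree less than $k$ with $|g-p|\le b$ on $S$. Hence $|y_i-p(u_i)|\le\sqrt{\gamma/n}+b$ at each node. By Lemma 2, for $x\in S$,

$$
|\hat g(x)-g(x)|\le\Big|\sum_i\ell_i(x)\big(y_i-p(u_i)\big)\Big|+b\le\nu\sqrt{\gamma/n}+(\nu+1)b\le\frac K{\sqrt n}.
$$

All groups share the reference $z$, so this bound holds throughout $A_n$ with the same $g$. For every $x\in A_n$ we therefore have

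$$
\hat g(x)-\hat g(x^\circ)\le f(x)-f(x^\circ)+\frac{2K}{\sqrt n}\le\frac{2K}{\sqrt n},
$$

which shows that $x^\circ\in A_{2n}$. For every $x\in A_{2n}$, step 4 gives

$$
f(x^\circ)-f(x)\le\hat g(x^\circ)-\hat g(x)+\frac{2K}{\sqrt n}\le\frac{4K}{\sqrt n}.
$$

This is the claim for $2n$. $\square$

### EC.1.4. Proof of Theorem 1

Put $\rho=k/(2k+d)<1/2$. Epoch $m$ makes at most $\nu J_m^d\le\nu m^{d/(2k)}$ calls, each of length at most $m$. If period $t$ lies in epoch $n$, whether or not that epoch is completed, then

$$
t\le\nu n^{d/(2k)}(1+2+4+\dots+n)\le2\nu\,n^{1/(2\rho)}.
$$

It follows that $n^{-1/2}\le(2\nu/t)^\rho\le\sqrt{2\nu}\;t^{-\rho}$.

Some point of $A_1$ is within $\ell_1$-distance $1/T$ of $x^*$, so $f^*-f(x^\circ)\le M/T$. Both actions of period $t$ belong to $A_n$. On the event of Lemma 3, using $2M\le K$,

$$
r_t\le\frac{2M}T+8K\sqrt{2/n}\le\frac KT+16K\sqrt\nu\;t^{-\rho}\le17K\sqrt\nu\;t^{-\rho}.
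$$

All actions lie in the convex set $\mathcal Z$, so their average does too, and the penalty is zero. Since $\sum_{t\le T}t^{-\rho}\le T^{1-\rho}/(1-\rho)\le2T^{1-\rho}$, we obtain (2).

For $M\ge1$, inequality (3) follows from $34\sqrt3<60$ and

$$
\nu^{3/2}\sqrt\gamma\le\sqrt3\,M\nu^2\sqrt{\gamma_1+\gamma_2\ln T},\qquad 2M\nu^{5/2}\le M^2\nu^2+\nu^3.\qquad\square
$$

## EC.2. Examples for Remarks 1 and 2

These examples play no part in the proof of Theorem 1. They concern uniformity in the parameters, and do not bear on the rate in $T$ for fixed parameters.

Take $d=k=1$, $\mathcal X=\mathcal Z=[0,1]$, and the two functions $f_a(x)=-M(x-a)^2/2$ with $a\in\{1/4,3/4\}$. Both belong to $\Sigma_1(1,M)$ and have maximum $0$, while $f_{1/4}+f_{3/4}\le-M/16$ everywhere. Suppose a policy's actions have the same law under both functions. Then, under one of them, $R_T\ge MT/16$ with probability at least $1/2$.

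*Remark 1.* Let $M\ge2$ be an integer, $T=M^6$ and $\gamma_1=\gamma_2=1$. Algorithm 3 of Chang et al. has $J=M^2$ cubes and budgets at least $12(M^2-1)M^4>T$ periods for its first round. It therefore commits to an arbitrary pair before seeing any feedback. Its regret on one of the two functions is at least $M^7/16$ with probability at least $1/2$, whereas (1) is $O(M^6\ln^4M)$.

*Remark 2.* Let $M=T^{-1/4}$, $\gamma_1=\sqrt T$ and $\gamma_2=1$. All differences of values of $f_a$ are at most $M=\sqrt{\gamma_1/T}$, so a consistent oracle may answer $0$ to every call of length at most $T$. Every policy then has regret at least $T^{3/4}/16$ on one of the two functions with probability at least $1/2$, whereas (1) is $O(T^{2/3}\ln^4T)$.
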